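\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Derivation of Steady State Delay at a Two-Lane Unmanaged Intersection with Zero Same-Lane Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vehicles that cross an unmanaged intersection delay one another by an amount that depends on the passing order. Liu and Kochenderfer described the steady state delay for two Poisson lanes with zero same-lane gap, under first-in-first-out (FIFO) and flexible order (FO) policies. This paper gives a simpler derivation that uses no differential equations or delta functions. Looking back to the last time a lane was occupied gives the shape of the distribution. Under FO, one balance equation then fixes all constants. Under FIFO, whenever a steady state exists, the same idea gives a recursion that implies the remaining identities and the exponential tail. We also show that the published FO constants are correct only for equal arrival rates. We correct them, and prove that the published values belong to a chain in which one transition has its lane label exchanged.
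\end{abstract}

\section{Introduction}
Without a signal, the delay at an intersection is set by the rule that vehicles use to decide who goes first. Liu and Kochenderfer \cite{model} modeled the lane delays as a Markov chain that is updated at each arrival. Their main result \cite[Propositions 4 and 7]{source} describes its steady state under the first-in-first-out (FIFO) and flexible order (FO) policies, when there are two lanes and vehicles in the same lane need no gap. The proof splits a density into finite and delta components and converts integral equations into differential equations. For FO, it ends with a system of eleven linear equations. The case of FO with equal rates is treated by the same method in \cite{model}. We know of no other proof of these statements.

Related queues have a long history. Mevert \cite{mevert} obtained waiting time transforms for two classes served in order of arrival, with a setup at each change of class. Darroch, Newell, and Morris \cite{darroch} analyzed a signal that stays green until a gap occurs, which resembles FO. For signal-free intersections, Dai and Jin \cite{dai} and Cheng et al.\ \cite{cheng} obtained stability criteria and bounds on mean delay from Lyapunov functions. Like them, we describe the intersection by a residual time and a lane label.

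This paper offers the following:
\begin{enumerate}
\item A look-back argument that gives the exponential shape of the steady state for both policies at once.
\item Elementary proofs of all assertions of \cite[Proposition 4]{source} about a FIFO steady state, and of the exact FO steady state.
\item A correction. The constants in \cite[Proposition 7]{source} are false for FO when the arrival rates differ. We locate the error, and derive both the correct constants and the published ones from the same identity.
\end{enumerate}
The auxiliary results of \cite{source} on positive same-lane gaps and its FIFO approximations are not revisited.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:steady} contains the derivation. Section~\ref{sec:analysis} compares the results and the proofs with those of \cite{source}. Section~\ref{sec:conclusion} summarizes.

\section{Traffic Model\label{sec:model}}
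This section states the model of \cite{source} for two lanes. The required gap is $\Delta_s=0$ within a lane and $\Delta:=\Delta_d>0$ between lanes. Throughout, $i\in\{1,2\}$ is a lane and $j:=3-i$ is the other one.

\subsection{Incoming Traffic}
The lanes carry independent Poisson flows with rates $\lambda_1,\lambda_2>0$. Put
\[
\lambda=\lambda_1+\lambda_2,\quad p_i=\lambda_i/\lambda,\quad y_i=e^{-\lambda_i\Delta},\quad y=y_1y_2 .
\]
At each step, the next vehicle arrives after a time $x\sim\mathrm{Exp}(\lambda)$ in a lane $s$ with $P(s=i)=p_i$. These inputs are independent of each other and of the past.

The wait for the next vehicle of lane $j$ is $Y_j\sim\mathrm{Exp}(\lambda_j)$. Conditioning on the number $k$ of intervals in this wait gives
\begin{equation}
\sum_{k\ge1}p_jp_i^{k-1}P(x_1+\dots+x_k\in\cdot\,)=P(Y_j\in\cdot\,).\label{eq:thin}
\end{equation}

\subsection{Vehicle Policies}
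The lane delay $T^i$ is the last scheduled passing time in lane $i$ minus the arrival time of the newest vehicle, truncated below at $-\Delta$. The states are the pairs with $T^1,T^2\ge-\Delta$ and $|T^1-T^2|\ge\Delta$. A prime marks the next state.

Suppose that $s=i$. Let $R=T^j-x$, and let $r=(T^i-x)^+$ be the earliest time at which the new vehicle could pass. Either it \emph{follows} the traffic in lane $j$,
\begin{equation}
(T^i)'=\max\{r,R+\Delta\},\quad (T^j)'=\max\{R,-\Delta\},\label{eq:follow}
\end{equation}
or it \emph{overtakes} that traffic,
\begin{equation}
(T^i)'=r,\quad (T^j)'=\max\{R,r+\Delta\}.\label{eq:overtake}
\end{equation}
Under FIFO it always follows. Under FO it overtakes exactly when $r<R$. Rule \eqref{eq:follow} covers regions 1--4 of \cite[Tables I and II]{source}, and \eqref{eq:overtake} covers regions 5--8.

\subsection{Steady State Quantities}
A \emph{steady state} is an invariant probability distribution of this chain. We run a stationary chain over all integer steps, so that it has an infinite past.

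Let $L$ be the lane with the larger delay. Put $V=T^L\ge0$ and $U=V-x$. The quantities studied in \cite{source} are
\begin{gather*}
G_i(t)=P(L=i,\,V\le t),\qquad \mathcal M_i=P(L=i),\\
\mathcal I_i=E[e^{-\lambda V};L=i].
\end{gather*}
We write $\widehat g_i(t)$ for the jump of $G_i$ at $t$, and $\tilde g_i$ for the density of its continuous part. Since $x$ is exponential,
\begin{equation}
P(L=i,\,U\le-h)=\mathcal I_ie^{-\lambda h},\qquad h\ge0.\label{eq:I}
\end{equation}

\section{Steady State Distribution of Delay\label{sec:steady}}
We first prove two lemmas that hold for both policies, and then treat each policy in turn.

\subsection{Common Structure}
\begin{lemma}[Reduction to One Dimension]\label{lem:reduce}
In every steady state, $|T^1-T^2|=\Delta$ almost surely, and under FO also $V\le\Delta$. On this set of states,
\begin{equation}
(L',V')=\bigl(s,\,(U+\Delta\mathbf 1_{s\ne L})^+\bigr),\label{eq:chain}
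\end{equation}
except that under FO
\begin{equation}
(L',V')=(L,\Delta)\quad\text{if $s\ne L$ and $U>0$.}\label{eq:reset}
\end{equation}
\end{lemma}
\begin{proof}
Substituting the delays $V$ and $V-\Delta$ into \eqref{eq:follow} and \eqref{eq:overtake} shows that the set is never left, and gives \eqref{eq:chain} and \eqref{eq:reset}. It remains to see that the set is reached almost surely from any state. Under FIFO, the first arrival with $s\neq L$ leads into it. Under FO, both rules give $V'\le\max\{\Delta,V-x\}$, so eventually $V$ stays at most $\Delta$. The next interval $x>2\Delta$ then produces the delays $0$ and $-\Delta$.
\end{proof}

\begin{lemma}[Look-Back]\label{lem:look}
In every steady state of either policy, for $0\le t<\Delta$,
\begin{align}
G_i(t)&=p_i\bigl[P(L=i,\,U\le t)+\mathcal I_je^{-\lambda(\Delta-t)}\bigr],\label{eq:step}\\
G_i(t)&=p_i(\mathcal I_i+y\mathcal I_j)\,e^{\lambda_jt}.\label{eq:shape}
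\end{align}
\end{lemma}
\begin{proof}
Overtaking gives $V'=\Delta$. So the event $\{L'=i,V'\le t\}$ means that $s=i$ and that either $L=i$, $U\le t$, or $L=j$, $U\le t-\Delta$. By \eqref{eq:I}, this is \eqref{eq:step}.

Call lane $j$ \emph{clear} if $T^j<0$. It is clear after a step exactly when $s=i$ and $T^j<x$, and then $(T^j)'=\max\{T^j-x,-\Delta\}$. By Lemma~\ref{lem:reduce}, $G_i(t)=P(T^j\le t-\Delta)$. Split this event by the number $k\ge1$ of steps since lane $j$ was last not clear. This number is finite, since the lane is not clear after any of its own arrivals. Let $\tau$ be the value of $T^j$ at $k$ steps before the present, and let $x_1,\dots,x_k$ be the intervals since then. The $k$th part of the event says that $0\le\tau<x_1$, that all $k$ arrivals are in lane $i$, and that
\[
(x_1-\tau)+x_2+\dots+x_k\ge\Delta-t .
\]
By stationarity, $\rho:=P(0\le\tau<x_1)$ does not depend on $k$. Given $0\le\tau<x_1$, the excess $x_1-\tau$ is again $\mathrm{Exp}(\lambda)$. Hence, by \eqref{eq:thin},
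\begin{align*}
G_i(t)&=\rho\sum_{k\ge1}p_i^kP(x_1+\dots+x_k\ge\Delta-t)\\
&=\rho\,(p_i/p_j)\,e^{-\lambda_j(\Delta-t)}.
\end{align*}
Thus $G_i(t)=G_i(0)e^{\lambda_jt}$, and \eqref{eq:step} at $t=0$ supplies $G_i(0)$.
\end{proof}

\subsection{Case 1: Delay under FIFO}
The next statement contains \cite[Proposition 4]{source}, which likewise presupposes a steady state. The tail is printed there as proportional to $e^{-at}$ with $a<0$. As the proof there indicates, the intended meaning is the asymptotic relation \eqref{eq:tail}.

\begin{prop}[Steady State under FIFO]\label{prop:fifo}
Let $\Delta_s=0$. In every FIFO steady state, $|T^1-T^2|=\Delta$ almost surely, $\mathcal M_i=p_i$, and
\begin{align}
&G_i(t)=\widehat g_i(0)e^{\lambda_jt}\quad\text{for }t\in[0,\Delta],\label{eq:f1}\\
&\widehat g_i(0)=p_i(\mathcal I_i+y\mathcal I_j),\quad \widehat g_i(t)=0\text{ for }t\ne0,\label{eq:f2}\\
&\tilde g_i(\Delta^-)-\tilde g_i(\Delta^+)=\lambda_i\widehat g_j(0).\label{eq:f3}
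\end{align}
The equation
\begin{equation}
(a-\lambda_1)(a-\lambda_2)=\lambda_1\lambda_2e^{-2a\Delta}\label{eq:root}
\end{equation}
then has exactly one negative root $a$, and for some $C_i\in(0,\infty)$,
\begin{equation}
\mathcal M_i-G_i(t)\sim C_ie^{at}\quad\text{as }t\to\infty.\label{eq:tail}
\end{equation}
\end{prop}
\begin{proof}
\emph{Identities.} Lemma~\ref{lem:reduce} gives the support, and $L'=s$ gives $\mathcal M_i=p_i$. Let $W_i$ have the law of $V$ given $L=i$. From a vehicle in lane $i$, look back to the last vehicle in lane $j$. It came $k$ steps earlier with probability $p_jp_i^{k-1}$, and then \eqref{eq:chain} turns its delay $W_j$ into $(W_j+\Delta-x_1-\dots-x_k)^+$. By \eqref{eq:thin},
\begin{equation}
W_i\overset{d}{=}(W_j+\Delta-Y_j)^+,\label{eq:lindley}
\end{equation}
with independent variables on the right. So $G_i$ jumps only at $0$, and on $t>0$ it has the density
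\[
\tilde g_i(t)=p_i\lambda_jE\bigl[e^{-\lambda_j(W_j+\Delta-t)};\,W_j\ge t-\Delta\bigr].
\]
At $t=\Delta$ this drops by $p_i\lambda_jP(W_j=0)=\lambda_i\widehat g_j(0)$. Together with \eqref{eq:shape}, this proves \eqref{eq:f1}--\eqref{eq:f3}.

\emph{Root.} Put $\xi=2\Delta-Y_1-Y_2$, with $Y_1,Y_2$ independent, and $H(t)=P(W_i>t)$. Applying \eqref{eq:lindley} twice gives $W_i\overset{d}{=}\max\{0,\Delta-Y_j,W_i+\xi\}$. Therefore
\begin{equation}
H(t)\ge EH(t-\xi),\quad\text{with equality for }t\ge\Delta.\label{eq:mean}
\end{equation}
For $t<0$ the inequality is strict, as $H(t)=1$ and $\xi$ is unbounded below. Since $\int_{\mathbb R}[H(t)-H(t-c)]\,dt=-c$, integration gives $E\xi<0$. For $a\le0$, the function
\[
Ee^{-a\xi}=\frac{\lambda_1\lambda_2e^{-2a\Delta}}{(\lambda_1-a)(\lambda_2-a)}
\]
is strictly convex, equals $1$ with positive slope at $0$, and tends to infinity as $a\to-\infty$. It therefore equals $1$ at exactly one $a<0$, which we now fix.

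\emph{Tail.} We must show that $f(t)=e^{-at}H(t)$ has a finite positive limit. For any real $m$, the function $D(t)=H(t)-me^{at}$ is continuous on $[0,\infty)$, tends to $0$, and satisfies $D(t)=ED(t-\xi)$ for $t\ge\Delta$. Let $u\ge0$. Neither $D$ nor $-D$ can attain a positive maximum over $[u,\infty)$ at a point $t>u+2\Delta$, because $t-\xi$ stays in $[u,\infty)$ and takes arbitrarily large values. Choosing for $m$ the extreme values of $f$ on $[u,u+2\Delta]$, we get
\begin{equation}
\min_{[u,u+2\Delta]}f\le f(t)\le\max_{[u,u+2\Delta]}f\quad\text{for all }t\ge u.\label{eq:window}
\end{equation}
Also $H>0$ everywhere, since $H(t)\ge P(\xi\ge\Delta)H(t-\Delta)$ by \eqref{eq:mean}. So $\alpha:=\liminf_{t\to\infty}f(t)$ lies in $(0,\infty)$.

Now take $m<\alpha$, so that $D$ is eventually nonnegative. For large $t$ and all $c\ge0$, the memoryless property of $Y_1$ gives
\[
D(t)\ge E[D(t-\xi);\,Y_1>c]=e^{-\lambda_1c}D(t+c).
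\]
Hence $f(t+c)-m\le K(f(t)-m)$ for $c\in[0,2\Delta]$, where $K=e^{2(\lambda_1-a)\Delta}$. By \eqref{eq:window}, $\limsup f-m\le K(f(t)-m)$ for all large $t$, and so $\limsup f-m\le K(\alpha-m)$. Letting $m\uparrow\alpha$ proves \eqref{eq:tail} with $C_i=p_i\alpha$.
\end{proof}

\begin{remark}[Origin of the Ideas]
Equation \eqref{eq:lindley} is an alternating form of Lindley's recursion \cite{lindley}. Relation \eqref{eq:tail} is an estimate of Cram\'er--Lundberg type, which is usually proved by renewal theory \cite{feller,goldie}. Comparison with exponentials is familiar from Kingman's bounds \cite{kingman}, and pairing a maximum principle with a Harnack inequality is a standard device of potential theory. None of these results is assumed above.
\end{remark}

\subsection{Case 2: Delay under FO}
The next statement is \cite[Proposition 7]{source} with corrected constants. Define
\[
A_i=p_i/y_j+p_jy_i,\qquad Z=A_1+A_2-1 .
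\]

\begin{prop}[Steady State under FO]\label{prop:fo}
Let $\Delta_s=0$. The FO chain converges from every initial state to a unique steady state. In it, $|T^1-T^2|=\Delta$ and $T^1+T^2\le\Delta$ almost surely, and
\begin{equation}
G_i(t)=\begin{cases}(c_i/\lambda_j)\,e^{\lambda_jt}&0\le t<\Delta,\\ \mathcal M_i&t\ge\Delta,\end{cases}\label{eq:fo}
\end{equation}
where
\begin{equation}
\mathcal M_i=\frac{A_i-p_j}{Z},\qquad c_i=\frac{\lambda_jp_i(p_i+p_jy)}{Z}.\label{eq:const}
\end{equation}
\end{prop}
\begin{proof}
Once the chain is in the set of Lemma~\ref{lem:reduce}, every interval $x>2\Delta$ restarts it at $(L,V)=(s,0)$. Such a restart has probability $y^2$ at each step and is independent of the past. This gives existence, uniqueness, and convergence. The two lemmas give the support and \eqref{eq:fo}, with $c_i=\lambda_jp_i(\mathcal I_i+y\mathcal I_j)$.

Let $t\uparrow\Delta$ in \eqref{eq:step} and \eqref{eq:shape}. Since $U<\Delta$,
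\begin{equation}
\mathcal M_i+\mathcal I_j=(\mathcal I_i+y\mathcal I_j)/y_j.\label{eq:end}
\end{equation}
The label $L$ changes from $i$ to $j$ exactly when $L=i$, $U\le0$, and $s=j$. By \eqref{eq:I}, this has probability $p_j\mathcal I_i$. In a steady state the two directions balance, so $p_2\mathcal I_1=p_1\mathcal I_2$. That is, $\mathcal I_i=p_i\mathcal I$ with $\mathcal I=\mathcal I_1+\mathcal I_2$. Now \eqref{eq:end} reads $\mathcal M_i=(A_i-p_j)\mathcal I$. Summing over $i$ gives $\mathcal I=1/Z$, and \eqref{eq:const} follows.
\end{proof}

The vehicle delay of \cite[Eq.~(11)]{source} is $d=V'$ when the new vehicle follows, and $d=\Delta-U$ when it overtakes. This convention counts the postponement of an overtaken lane once, however many vehicles wait in it.

\begin{cor}[Vehicle Delay under FO]\label{cor:delay}
In the steady state of Proposition~\ref{prop:fo}, $d<\Delta$ almost surely, and for $t\in[0,\Delta]$,
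\begin{multline}
P(d\le t)=\sum_{i=1}^2\Bigl[\frac{c_i}{\lambda_j}e^{\lambda_jt}+p_j\mathcal M_i(1-e^{-\lambda t})\\
+\frac{c_i}{\lambda_iy_j}(e^{-\lambda t}-e^{-\lambda_jt})\Bigr].\label{eq:Pd}
\end{multline}
With $\mathcal E(\mu)=[1+e^{\mu\Delta}(\mu\Delta-1)]/\mu$,
\begin{multline}
E(d)=\sum_{i=1}^2\Bigl[\frac{c_i}{\lambda_j}\mathcal E(\lambda_j)-p_j\mathcal M_i\mathcal E(-\lambda)\\
+\frac{c_i}{\lambda_iy_j}\bigl(\mathcal E(-\lambda)-\mathcal E(-\lambda_j)\bigr)\Bigr].\label{eq:Ed}
\end{multline}
\end{cor}
\begin{proof}
The variable $U$ has no atoms and $U<\Delta$, so $d<\Delta$ almost surely. For $0<t<\Delta$, the two kinds of step give
\[
P(d\le t)=\sum_i\bigl[G_i(t)+p_jP(L=i,\,U>\Delta-t)\bigr].
\]
Put $B_i=\mathcal M_i+\mathcal I_j$. By \eqref{eq:end}, $p_jB_i=c_i/(\lambda_iy_j)$. Equating \eqref{eq:step} and \eqref{eq:shape} at $\Delta-t$ gives
\[
P(L=i,\,U\le\Delta-t)=B_ie^{-\lambda_jt}-(B_i-\mathcal M_i)e^{-\lambda t}.
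\]
Subtracting this from $\mathcal M_i$ yields \eqref{eq:Pd}, and one-sided limits give the endpoints. Finally, $\int_0^\Delta t\,de^{\mu t}=\mathcal E(\mu)$ gives \eqref{eq:Ed}.
\end{proof}

\section{Analysis\label{sec:analysis}}
This section explains why \eqref{eq:const} differs from the published constants, and which parts of the original proof have been removed.

\subsection{Delay and Lane Labels}
In place of \eqref{eq:const}, Proposition 7 of \cite{source} states
\begin{equation}
\mathcal M_i=p_i,\quad
c_i=\frac{\lambda_i\lambda_j(\lambda_iy^2+\lambda_iy_j+\lambda_jy-\lambda_iy^2y_j)}{\lambda^2N},\label{eq:printed}
\end{equation}
where $N=1+yy_1+yy_2-y-y^2$.\footnote{Its support condition also has $-\Delta_d$ for $\Delta_d$, an evident misprint.} The difference comes from one transition. In region 5 of \cite[Table II]{source}, an arrival in lane 1 produces $(T^1,T^2)=(0,\Delta)$, so lane 2 keeps the larger delay, as in \eqref{eq:reset}. The proof in \cite{source} credits this mass to $\widehat g_1(\Delta)$ instead of $\widehat g_2(\Delta)$. Our argument also solves the chain defined by that exchange.

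\begin{prop}[Published Constants]\label{prop:printed}
On the states with $0\le V\le\Delta$, replace $(L,\Delta)$ by $(s,\Delta)$ in \eqref{eq:reset}. The unique steady state of the resulting chain satisfies \eqref{eq:fo}, \eqref{eq:Pd}, and \eqref{eq:Ed} with the constants \eqref{eq:printed}. These are the formulas of \cite[Proposition 7 and Corollary 8]{source}.
\end{prop}
\begin{proof}
In the proofs of Lemma~\ref{lem:look}, Proposition~\ref{prop:fo}, and Corollary~\ref{cor:delay}, the label after overtaking matters only for the balance equation. In its place, $L'=s$ now gives $\mathcal M_i=p_i$. Then \eqref{eq:end} becomes $\mathcal I_i=p_iy_j+(y_j-y)\mathcal I_j$ for $i=1,2$. This pair of equations has determinant $1-(y_1-y)(y_2-y)=N>0$, and its solution satisfies
\[
N(p_i+\mathcal I_j)=p_jy_i+p_i(1+yy_i-y^2).
\]
Substituting into $c_i=\lambda_jp_iy_j(p_i+\mathcal I_j)$ gives \eqref{eq:printed}.
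\end{proof}

\subsection{Delay and Density Ratio}
If $\lambda_1=\lambda_2$, then FO has $\mathcal M_i=p_i$ by symmetry. The last calculation then applies to FO itself, so \eqref{eq:const} and \eqref{eq:printed} agree. For general rates,
\[
A_i-1=\frac{\lambda_1\lambda_2}{\lambda}\int_0^\Delta e^{\lambda_ju}(1-e^{-\lambda u})\,du .
\]
By \eqref{eq:const}, $Z(\mathcal M_1-p_1)=p_2(A_1-1)-p_1(A_2-1)$, which equals
\[
p_1p_2\int_0^\Delta(\lambda_2e^{\lambda_2u}-\lambda_1e^{\lambda_1u})(1-e^{-\lambda u})\,du .
\]
This has the sign of $\lambda_2-\lambda_1$. Hence \eqref{eq:printed} holds for FO if and only if the rates are equal. Otherwise the lighter lane has the larger delay more often than its share of the traffic.

For example, take $\lambda_1\Delta=\ln2$ and $\lambda_2=2\lambda_1$. Then $A_1=5/3$, $A_2=17/12$, and $Z=25/12$. So $\mathcal M_1=12/25$ and $\widehat g_1(0)=1/15$, whereas \eqref{eq:printed} gives $1/3$ and $131/2196$.

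\subsection{Comparison of the Proofs}
In \cite{source}, the support is found by applying a uniqueness lemma for an integral equation to several parts of the state space. Here it is an absorbing set that is read off from the update rule. The exponential shape is found there by differentiating an equation for the density and substituting back to match the point mass. Here the density and the point mass come together from \eqref{eq:thin}, and $\lambda_j$ appears because it is the rate at which lane $j$ stops being clear. The eleven linear equations for FO are replaced by \eqref{eq:end} and one balance equation, which leave a single normalizing constant.

Only the FIFO tail takes more space than before. The argument in \cite{source} selects a real root of a characteristic equation. It does not rule out a contribution of the same or larger order from complex roots, or show that the coefficient is nonzero. The proof above is complete and needs no spectral theory.

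\section{Conclusion\label{sec:conclusion}}
For two Poisson lanes with zero same-lane gap, the steady state results of \cite{source} follow from looking back to the last time a lane was occupied. Under FO, this gives the exact distribution and corrects its constants for unequal rates. Under FIFO, it gives the stated identities and the exponential tail of any steady state. Lemma~\ref{lem:reduce} relies on $\Delta_s=0$, so a positive same-lane gap would need a further idea.

\begin{thebibliography}{10}

\bibitem{model}
C.~Liu and M.~J. Kochenderfer, ``Analytically modeling unmanaged intersections with microscopic vehicle interactions,'' {\em arXiv:1804.04746}, 2018.

\bibitem{source}
C.~Liu and M.~J. Kochenderfer, ``Analyzing traffic delay at unmanaged intersections,'' {\em arXiv:1806.02660}, 2018.

\bibitem{mevert}
P.~Mevert, Technical Memorandum no.~72, Department of Operations, Case Western Reserve University, Nov. 1966.

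\bibitem{darroch}
J.~N. Darroch, G.~F. Newell, and R.~W.~J. Morris, ``Queues for a vehicle-actuated traffic light,'' {\em Operations Research}, vol.~12, no.~6, pp.~882--895, 1964.

\bibitem{dai}
H.~Dai and L.~Jin, ``Analysis of a Markovian queuing model for autonomous signal-free intersections,'' {\em arXiv:2009.12938}, 2020.

\bibitem{cheng}
X.~Cheng, W.~Tang, M.~Yang, and L.~Jin, ``Vehicle sequencing at signal-free intersections: Analytical performance guarantees based on PDMP formulation,'' {\em arXiv:2303.11646}, 2023.

\bibitem{lindley}
D.~V. Lindley, ``The theory of queues with a single server,'' {\em Proceedings of the Cambridge Philosophical Society}, vol.~48, no.~2, pp.~277--289, 1952.

\bibitem{feller}
W.~Feller, {\em An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{goldie}
C.~M. Goldie, ``Implicit renewal theory and tails of solutions of random equations,'' {\em Annals of Applied Probability}, vol.~1, no.~1, pp.~126--166, 1991.

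\bibitem{kingman}
J.~F.~C. Kingman, ``Inequalities in the theory of queues,'' {\em Journal of the Royal Statistical Society, Series B}, vol.~32, no.~1, pp.~102--110, 1970.

\end{thebibliography}
\end{document}
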